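# ON THE SMALLEST REMAINDER IN THE ASYMPTOTIC LINEARITY OF L-ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The remainder in the linear representation of an L-estimate is studied when the influence function is fixed and the coefficients are arbitrary constants, which may depend on the sampled distribution. For a positive continuous density and a non-constant, continuously differentiable score function, it is proved that no coefficients give the remainder $\mathcal O_P(n^{-3/2})$. None give $\mathcal O_P(n^{-(3-\beta)/2})$ if the density is locally Hölder of order $\beta\in(0,1)$, and none give $o_P(1/n)$ if the Fisher information is finite. For some rough densities, however, the known order $1/n$ can be improved, and the first two exponents are sharp. For smooth scores vanishing fast enough at the endpoints, non-integrable distributions with locally $\beta$-Hölder densities are constructed for which $\mathcal O_P(r_n)$ is attainable if and only if $r_nn^{(3-\beta)/2}\to\infty$. For another one, with a continuous density, $\mathcal O_P(n^{-3/2}\log^{1+\delta}n)$ is attainable for every $\delta>0$.

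Keywords: L-estimates, asymptotic linearity, lower bounds, Takagi class.

## 1. Assumptions and main results

Let $X_n^{(1)}\le\dots\le X_n^{(n)}$ be the ordered values of independent observations $X_1,\dots,X_n$ with distribution function $F$ and quantile function $Q=F^{-1}$. For a score function $J$ put

$$\mu=\int_0^1J(u)Q(u)\,du,\qquad \psi(x)=\int_0^1J(s)\bigl(s-1\{F(x)\le s\}\bigr)\,dQ(s).\tag{1}$$

Given non-random numbers $c_{ni}$ and $\mu_n$, define $R_n$ by

$$\sum_{i=1}^nc_{ni}X_n^{(i)}=\mu_n+\frac1n\sum_{i=1}^n\psi(X_i)+R_n.\tag{2}$$

Hönschová and Rublík [7] proved that $R_n=\mathcal O_P(1/n)$ for $\mu_n=\mu$ and the integral coefficients $c_{ni}=\int_{(i-1)/n}^{i/n}J(u)\,du$. They gave a separate bound for the coefficients $\frac1nJ(\frac i{n+1})$. Their conditions require neither a finite mean nor a smooth density. We ask how small $R_n$ can be made in such a setting by the best choice of coefficients.

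A positive sequence $r_n$ is called *attainable* if $R_n=\mathcal O_P(r_n)$ for some $c_{ni}$ and $\mu_n$. It is *attainable along* an infinite set $\mathcal N$ of sample sizes if this holds for $n\in\mathcal N$. The following conditions will be used.

**(B1)** $F$ is continuous, and strictly increasing on $\{x:0<F(x)<1\}$. The function $J$ is differentiable on $(0,1)$, and the integrals (1) converge absolutely whenever $0<F(x)<1$.

**(B2)** $Q(u)=\int_{1/2}^uq(s)\,ds$ with $q=q_0T$, where $T$ is positive and continuous on $[0,1]$, and $q_0$ is positive and continuously differentiable on $(0,1)$. The function $J$ is non-constant and twice continuously differentiable. With $v(u)=u(1-u)$, there are $\nu\ge0$ and $K>0$ such that

$$q_0\le Kv^{-\nu},\qquad |q_0'|\le Kv^{-\nu-1},\qquad |J^{(i)}|\le Kv^{\nu+2-i},\quad i=0,1,2.\tag{3}$$

**(B3)** On some non-degenerate closed interval $I\subset(0,1)$, the function $Q$ is absolutely continuous, and both $q=Q'$ and $|J'|$ lie between two positive constants.

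Under (B3) we measure the roughness of $q$ by

$$\omega(t)=t+\inf_g\Bigl\{t\Bigl(\int_Ig'^2\Bigr)^{1/2}+\sup_I|q-g|\Bigr\},\qquad 0<t\le1,\tag{4}$$

where $g$ runs over the absolutely continuous functions on $I$. The function $\omega$ is bounded.

**THEOREM 1.** *Suppose that (B2) holds with*

$$T(u)=1+\sum_{i=0}^\infty\varepsilon_i\Lambda(2^iu),\qquad \varepsilon_i\ge0,\quad\sum_i\varepsilon_i<\infty,\tag{5}$$

*where $\Lambda(x)$ is the distance from $x$ to the nearest integer. For $n\in\mathcal N$ let $j=j(n)\ge2$ be integers such that $\varepsilon_j>0$ and $2^{-j}\sqrt n\to\infty$. Then there are continuous functions $J_n$ with*

$$\int_0^1J_n=\int_0^1J,\qquad \sup|J_n-J|=\mathcal O(2^{-j}/\varepsilon_j),$$

*such that for $c_{ni}=\int_{(i-1)/n}^{i/n}J_n(u)\,du$ and $\mu_n=\mu$*

$$R_n=\mathcal O_P\Bigl(\frac{4^{-j}}{\varepsilon_j\sqrt n}\Bigr),\qquad n\in\mathcal N.\tag{6}$$

**THEOREM 2.** *Suppose that (B1) and (B3) hold.*

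(I) *If $r_n=o(1/n)$ is attainable along $\mathcal N$, then*

$$n^{3/2}\,\omega(n^{-1/2})\,r_n\to\infty,\qquad n\in\mathcal N.\tag{7}$$

(II) *Whatever $c_{ni}$ and $\mu_n$ are, each of the following is impossible along any infinite set of sample sizes:*

- (a) $R_n=\mathcal O_P(n^{-3/2})$;
- (b) $R_n=\mathcal O_P(n^{-(3-\beta)/2})$, *if the density $f$ of $F$ is Hölder of order $\beta\in(0,1)$ on $Q(I)$;*
- (c) $R_n=o_P(1/n)$, *if $f$ is absolutely continuous on $Q(I)$ and $\int_{Q(I)}f'^2/f<\infty$.*

**THEOREM 3.** *Let $J$ and $q_0$ be as in (B2).*

(I) *Let $T$ be given by (5) with $\varepsilon_i=2^{-\beta i}$, $0<\beta<1$. Then the density is locally Hölder of order $\beta$ on $\{0<F<1\}$, and $r_n$ is attainable if and only if $r_nn^{(3-\beta)/2}\to\infty$.*

(II) *Let $T$ be given by (5) with $\varepsilon_i=(i+2)^{-1}\log^{-2}(i+2)$. Then $n^{-3/2}\log^{1+\delta}n$ is attainable for every $\delta>0$.*

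(III) *Let $0<\lambda_n\to\infty$. For a residual set of $T$ in the space of positive continuous functions on $[0,1]$ with the uniform metric, $\lambda_nn^{-3/2}$ is attainable along some infinite set of sample sizes.*

Condition (B3) holds whenever $F$ has a positive continuous density on $\{0<F<1\}$ and $J$ is non-constant and continuously differentiable. For such $J$, part (c) shows that the order $1/n$ in [7] cannot be improved by any coefficients at the normal, logistic or Cauchy distribution.

Condition (B2) implies (B1) and (B3). It also implies the assumptions (A1)–(A5) of [7], with $\gamma_d=\gamma_D=\kappa_d=\kappa_D=\nu+1$. An example is

$$q_0(u)=\frac{\pi}{\sin^2\pi u},\qquad J(u)=630\,u^4(1-u)^4,\qquad \nu=2.$$

Here $q_0$ is the quantile density of the Cauchy law. With $T$ from (5), the distribution is symmetric and non-integrable, and the statistics of Theorem 1 are equivariant estimates of its centre.

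The gain is due to the modification of $J$. Under (B2), formula (13) below and Donsker's theorem show that the unmodified integral coefficients give $nR_n\to-\frac12\int_0^1J'B^2\,dQ$ in distribution, where $B$ is a Brownian bridge. The difference $J_n-J$ oscillates with a period slightly longer than $n^{-1/2}$. Its interaction with one term of (5) produces the same quadratic form with the opposite sign.

Three restrictions should be noted. The functions $J_n$ depend on the shape of $F$, although they serve equally for all its changes of location and scale. Distributions violating (B3), such as singular ones, are not covered by Theorem 2. Finally, for continuous densities and the full sequence of sample sizes we determine the exponent $3/2$, but not the best logarithmic factor.

Linear approximation of L-statistics goes back to Chernoff, Gastwirth and Johns [3]. Govindarajulu and Mason [4] and Mason and Shorack [10] obtained first order results under weak conditions. The order $1/n$ is due to Jurečková and Sen [8, Chapter 4] and, under conditions suited to non-integrable laws, to [7]; these are the results closest to ours. Remainder bounds for integrated quantiles are developed by Gribkova, Wang and Zitikis [5]. The quadratic term in (13) is the classical second von Mises term (see Serfling [11]). Edgeworth expansions, as in Alberink, Pap and van Zuijlen [2], describe the higher order behaviour when the coefficients vary regularly with the index. For a single quantile, low Hölder regularity of the density can enlarge the remainder; a recent example is in Ahidar-Coutrix [1, Appendix B.6].

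In these works the coefficients are given in advance. We are not aware of an earlier lower bound of the form (7), valid for all coefficients, or of a construction in which roughness lowers the remainder below $1/n$. The series in (5) form the Takagi class of Hata and Yamaguti [6]. Lemma 2 below adapts the forward–backward martingale decomposition of Lyons and Zheng [9].

## 2. Proofs

We write $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, with order statistics $U_n^{(i)}$ and empirical distribution function $U_n(s)$. Put $Z(s)=U_n(s)-s$, so that $\|Z\|_\infty=\mathcal O_P(n^{-1/2})$. The Euclidean norm is denoted by $\|\cdot\|$. The letter $K$ stands for positive constants independent of $n$, possibly different at each occurrence. The sample size is large and belongs to $\mathcal N$.

**Proof of Theorem 1.** Put

$$\tau=2^{-j},\qquad\alpha=\frac{\tau^2}{2\varepsilon_j},\qquad r_n=\frac\alpha{\sqrt n}.$$

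We have to obtain $R_n=\mathcal O_P(r_n)$. Since $\tau^2\le K\alpha$ and $\tau\ge n^{-1/2}$,

$$n^{-3/2}\le\frac\tau n\le Kr_n,\qquad\frac{\alpha}{n\tau}\le r_n.\tag{8}$$

Let $t_k=k\tau$ and $I_k=[t_k,t_{k+1}]$. Blocks and sums are taken over $1\le k\le2^j-2$. For $s\in I_k$ the ratio $v(s)/v(t_k)$ lies in $[\frac12,2]$, so (3) gives

$$\bigl(|J'(t_k)|+|J'(s)|\bigr)q(s)\le K(1-t_k),\qquad |J'(t_k)|\,|q_0(s)-q_0(t_k)|\le K\tau.\tag{9}$$

Also by (3), the function $\rho=J'q_0$ is bounded and Lipschitz on $(0,1)$.

*Step 1. An identity.* The terms of (5) with $i<j$ are affine on $I_k$. Those with $i\ge j$ vanish at the endpoints of $I_k$ and have mean $\varepsilon_i/4$ over it. Hence the mean of $T$ over $I_k$ is

$$T_k=\tfrac12(y_k+y_{k+1}),\qquad\text{where}\quad y_k=T(t_k)+\tfrac14\sum_{i\ge j}\varepsilon_i.$$

The terms with $i>j$ have period $\tau/2$. Therefore, for $|h|\le\tau/4$,

$$\frac d{dh}\int_{t_k+\tau/4+h}^{t_k+3\tau/4+h}T(s)\,ds=\frac{y_{k+1}-y_k}2-\frac{2\varepsilon_jh}\tau .$$

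Fix a smooth even probability density $\varphi$ supported in $[-\frac18,\frac18]$. Let $\chi=1_{[1/4,3/4]}*\varphi$, which vanishes outside $[\frac18,\frac78]$, and let $\chi_k(u)=\chi((u-t_k)/\tau)$. Integrate the last display in $h$, substitute $h=\tau x-z$, and average with respect to $\varphi(x)\,dx$. This yields

$$\int_{I_k}\bigl[\chi_k(s+z)-\chi_k(s)\bigr]T(s)\,ds=-\frac{y_{k+1}-y_k}2\,z-\frac{\varepsilon_j}\tau z^2,\qquad|z|\le\frac\tau8.\tag{10}$$

*Step 2. The coefficients.* Define

$$\Theta=-\alpha\sum_kJ'(t_k)T_k\,\chi_k,\qquad\kappa=\frac{\int_0^1\Theta q}{\int_0^1\chi q},\qquad J_n=J-(\Theta-\kappa\chi)'.\tag{11}$$

By (9), $|\kappa|\le K\alpha$. Thus $\sup|J_n-J|\le K\alpha/\tau$. Moreover $\int J_n=\int J$, because $\Theta-\kappa\chi$ vanishes near $0$ and $1$.

Let $L_n$ and $\tilde L_n$ be the L-statistics with the integral coefficients of $J_n$ and of $J$. Summation by parts shows that $L_n-\tilde L_n=\int_0^1(\Theta-\kappa\chi)(U_n(s))\,q(s)\,ds$. By the choice of $\kappa$,

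$$L_n-\tilde L_n=\int_0^1[\Theta(U_n(s))-\Theta(s)]q(s)\,ds-\kappa\int_0^1[\chi(U_n(s))-\chi(s)]q(s)\,ds.\tag{12}$$

The event $\Omega_n=\{\|Z\|_\infty\le\tau/8\}$ has probability tending to one. On $\Omega_n$ the last integrand vanishes outside $[\frac1{16},\frac{15}{16}]$. Hence the last term of (12) is at most $K\alpha\|Z\|_\infty=\mathcal O_P(r_n)$ in absolute value.

Let $\Phi$ be a primitive of $J$. Fubini's theorem gives the standard formula (cf. [7], [8])

$$\tilde L_n-\mu-\frac1n\sum_{i=1}^n\psi(X_i)=-\int_0^1\bigl[\Phi(s+Z(s))-\Phi(s)-J(s)Z(s)\bigr]q(s)\,ds.$$

By (3), the bracket differs from $\frac12J'Z^2$ by at most $K|Z|^3(v+|Z|)^\nu$. Daniels' theorem [12, p. 345] states that $P(\sup_sU_n(s)/s\ge x)=1/x$ for $x\ge1$. Applied at both endpoints, it gives $\sup|Z|/v=\mathcal O_P(1)$. Since $v^\nu q$ is bounded,

$$\tilde L_n-\mu-\frac1n\sum_{i=1}^n\psi(X_i)=-\frac12\int_0^1J'Z^2q\,ds+\mathcal O_P(n^{-3/2}).\tag{13}$$

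The intervals $(0,\tau)$ and $(1-\tau,1)$ contribute $\mathcal O_P(\tau/n)$ to this integral. On $\Omega_n$ we have $\chi_k(s+Z(s))=0$ for $s\notin I_k$. Thus (8), (12) and (13) imply

$$R_n=\sum_k\int_{I_k}\bigl[G_k(s,Z(s))-G_k(s,0)\bigr]ds+\mathcal O_P(r_n),\tag{14}$$

where

$$G_k(s,z)=-\bigl[\alpha J'(t_k)T_k\,\chi_k(s+z)+\tfrac12J'(s)z^2\bigr]q(s).$$

*Step 3. Replacing $Z(s)$ by $Z_k=Z(t_k)$.* By (9) and $\tau^2\le K\alpha$, for $s\in I_k$,

$$|\partial_zG_k|\le K(1-t_k)\frac\alpha\tau\quad(|z|\le\tau),\qquad|\partial_z^2G_k|\le\frac{K\alpha}{\tau^2}\quad(z\in\mathbb R).\tag{15}$$

Expand $G_k(s,Z(s))$ about $z=Z_k$. Since $E(Z(s)-Z_k)^2\le\tau/n$, the second order remainders contribute $\mathcal O_P(\alpha/(n\tau))=\mathcal O_P(r_n)$ to (14). For the first order terms write

$$Z(s)-Z_k=-\frac{s-t_k}{1-t_k}Z_k+W_k(s).$$

The first summand is the conditional mean of the left side given $(U_n(u))_{u\le t_k}$. By (15), its total contribution on $\Omega_n$ is at most $K\alpha\|Z\|_\infty$.

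The second summand has conditional mean zero, and $EW_k(s)^2\le\tau/n$. On $\Omega_n$ its contribution is the sum of the martingale differences

$$1\{|Z_k|\le\tau\}\int_{I_k}\partial_zG_k(s,Z_k)W_k(s)\,ds.$$

Each has second moment at most $K\alpha^2\tau/n$, and there are fewer than $1/\tau$ of them. Their sum is therefore $\mathcal O_P(r_n)$. So (14) remains valid with $Z_k$ in place of $Z(s)$.

*Step 4. The cancellation.* In the part of $G_k(s,Z_k)-G_k(s,0)$ containing $\chi_k$, replace $q_0(s)$ by $q_0(t_k)$. By (9) and $|\chi_k'|\le K/\tau$, the total error is at most $K\alpha\|Z\|_\infty$. In the other part replace $\rho(s)$ by $\rho(t_k)$, with total error at most $K\tau\|Z\|_\infty^2$. Both errors are $\mathcal O_P(r_n)$. Now (10) gives

$$R_n=\sum_k\rho(t_k)T_k\Bigl[\frac\alpha2(y_{k+1}-y_k)Z_k+\Bigl(\frac{\alpha\varepsilon_j}\tau-\frac\tau2\Bigr)Z_k^2\Bigr]+\mathcal O_P(r_n).$$

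The coefficient of $Z_k^2$ is zero. What remains is $\frac\alpha4\sum_ka_kZ_k$, where $a_k=\rho(t_k)(y_{k+1}^2-y_k^2)$.

The numbers $y_k$ are bounded, and $\rho$ is bounded and Lipschitz. By Abel summation, all sums $\sum_{k\ge l}a_k$ are therefore bounded by $K$. Hence $\sum_ka_kZ_k$ is the centred average of the independent, uniformly bounded variables $\sum_ka_k1\{U_i\le t_k\}$, $i=1,\dots,n$. It is $\mathcal O_P(n^{-1/2})$, and (6) follows. $\square$

Two lemmas are needed for Theorem 2. In both, $V_1<\dots<V_m$ are uniform order statistics, $m\ge20$, $V_0=0$, $V_{m+1}=1$ and $D_i=V_i-V_{i-1}$. For a sequence $b$ we write $\Delta b_i=b_{i+1}-b_i$.

We use Bessel's inequality in the following form. If the covariance matrix of $(Y_i)$ has operator norm at most $\sigma^2$ and $|\phi|\le A$, then

$$\sum_i\operatorname{Cov}(\phi,Y_i)^2\le\sigma^2A^2.\tag{16}$$

**LEMMA 1.** *Let $\phi$ be a Lipschitz function of $(V_1,\dots,V_m)$ with $|\phi|\le A$ and $|\partial_i\phi|\le\ell_i$.*

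(I) *The inequality $\sum_{i=1}^m\bigl(E[m^2D_iD_{i+1}\,\partial_i\phi]\bigr)^2\le4m^2A^2$ holds.*

(II) *If $b_1,\dots,b_m$ are real numbers and $b_1=b_m=0$, then*

$$\Bigl|\sum_{i=1}^mb_i\,E\,\partial_i\phi\Bigr|\le\bigl(3mA+4\|\ell\|\bigr)\|\Delta b\|.$$

**Proof.** Integration by parts in $V_i$ gives

$$E[D_iD_{i+1}\partial_i\phi]=\operatorname{Cov}(\phi,D_i)-\operatorname{Cov}(\phi,D_{i+1}).$$

The covariance matrix of the spacings has norm $1/((m+1)(m+2))$, so (I) follows from (16).

For $1\le i<m$, let $\phi_i$ be the expectation of $\phi$ evaluated at an ordered uniform sample of size $m-1$ whose $i$th member is repeated. Integrating $\partial_i\phi$ over the simplex gives $E\,\partial_i\phi=m(\phi_i-\phi_{i-1})$ for $1<i<m$. Since $\sum_i\Delta b_i=0$,

$$\sum_{i=1}^mb_i\,E\,\partial_i\phi=-m\sum_{i=1}^{m-1}\Delta b_i\,(\phi_i-E\phi).$$

Put $S_i=V_{i+2}-V_{i-1}$ and $Y_i=2/(mS_i)$. The moments of the Dirichlet distribution give

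$$EY_i=1,\qquad EY_i^2=\frac{2(m-1)}m,\qquad\operatorname{Cov}(Y_i,Y_k)=-\frac1m\quad(|i-k|\ge3).$$

Thus the absolute row sums of the covariance matrix of $(Y_i)$ are at most $6$, and so is its norm.

With the other coordinates fixed, $(V_i,V_{i+1})$ ranges over a triangle of area $S_i^2/2$. Both $E[Y_i\phi]$ and $\phi_i$ are integrals over those coordinates of $(m-1)!\,S_i$ times an average of $\phi$. In the first case the average is over the triangle, and in the second over its side $V_i=V_{i+1}$. The two averages differ by at most $(\ell_i+\ell_{i+1})S_i$. Consequently

$$\bigl|\phi_i-E\phi-\operatorname{Cov}(\phi,Y_i)\bigr|\le(\ell_i+\ell_{i+1})E[Y_iS_i]=\frac2m(\ell_i+\ell_{i+1}).$$

Now (II) follows from (16) and the Cauchy–Schwarz inequality. $\square$

**LEMMA 2.** *Let $p=g+h$ on $[0,1]$, where $g$ is absolutely continuous and $h$ is bounded and measurable. Let $\Gamma$ be any random variable with $|\Gamma|\le1$, and put $d_i=E[\Gamma p(V_i)]$. Then, with an absolute constant $K$,*

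$$\sum_{m/5\le i\le4m/5}(\Delta d_i)^2\le K\Bigl(\frac1m\int_0^1g'^2+\|h\|_\infty^2\Bigr).$$

**Proof.** The two parts of $p$ may be treated separately. By the Cauchy–Schwarz inequality,

$$\bigl(E|g(V_{i+1})-g(V_i)|\bigr)^2\le\frac1{m+1}\,E\int_{V_i}^{V_{i+1}}g'^2 .$$

Summing over $i$ settles the part $g$.

For the other part write $h(V_{i+1})-h(V_i)=A_i-B_i+C_i$, where

$$A_i=h(V_{i+1})-\int_{V_i}^{V_{i+1}}h(t)\frac{m-i}{1-t}\,dt,\qquad B_i=h(V_i)-\int_{V_i}^{V_{i+1}}h(t)\frac it\,dt,$$

$$C_i=\int_{V_i}^{V_{i+1}}h(t)\Bigl(\frac{m-i}{1-t}-\frac it\Bigr)dt.$$

Given $V_1,\dots,V_i$, the variable $V_{i+1}$ has hazard rate $(m-i)/(1-t)$ on $(V_i,1)$. Hence the $A_i$ are martingale differences. The integrated hazard is standard exponential, so $EA_i^2\le5\|h\|_\infty^2$. By reflection, the $B_i$ are martingale differences in the reverse order and satisfy the same bound. Thus (16) gives

$$\sum_i\bigl(E[\Gamma A_i]\bigr)^2+\sum_i\bigl(E[\Gamma B_i]\bigr)^2\le10\|h\|_\infty^2.$$

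Finally, let $\pi_i(t)=P(V_i\le t<V_{i+1})=\binom mi t^i(1-t)^{m-i}$. For $m/5\le i\le4m/5$, Stirling's formula yields

$$E|C_i|\le\|h\|_\infty\int_0^1|\pi_i'(t)|\,dt=2\|h\|_\infty\,\pi_i(i/m)\le\frac{K\|h\|_\infty}{\sqrt m}.$$

Squaring and summing completes the proof. $\square$

**Proof of Theorem 2(I).** Since $\omega$ is bounded, we may replace $r_n$ by $r_n+n^{-3/2}$. So assume that $r_n\ge n^{-3/2}$. By the Darboux property, $J'$ has one sign on $I$. After changing all signs in (2) if necessary, $J'>0$ on $I$.

*Step 1. Conditioning.* Fix $a<a'$ in the interior of $I$. Put $k=[na]$, $k'=[na']$ and $m=k'-k-1$, so that $n/K\le m\le n$. For $M\ge0$ let $\mathcal E_M$ be the event

$$\sqrt n\,(U_n^{(k)}-a)\in[M,M+1],\qquad\sqrt n\,(U_n^{(k')}-a')\in[M,M+1].$$

These two variables are asymptotically normal with a non-singular covariance matrix, so $P(\mathcal E_M)$ has a positive limit. Since $R_n=\mathcal O_P(r_n)$, there is a constant $C_M\ge1$ such that $P(|R_n|>C_Mr_n)<P(\mathcal E_M)/4$ for large $n$.

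We can therefore fix values of all $U_n^{(i)}$ with $i\le k$ or $i\ge k'$ such that $\mathcal E_M$ occurs and the conditional probability of $|R_n|>C_Mr_n$ is at most $1/4$. All expectations below are conditional on these values. The constants $K$ may depend on $C_0$, but not on $M$. How large $n$ has to be may depend on $M$.

Let $u(t)=(1-t)U_n^{(k)}+tU_n^{(k')}$ for $0\le t\le1$. The remaining order statistics are $U_n^{(k+i)}=u(V_i)$, with $V_1,\dots,V_m$ as in the lemmas. The function

$$p(t)=\bigl(U_n^{(k')}-U_n^{(k)}\bigr)\,q(u(t))$$

lies between $1/K$ and $K$. Put $\bar u(t)=(1-t)a+ta'$ and

$$e_i=c_{n,k+i}-\frac1nJ\Bigl(\bar u\bigl(\tfrac i{m+1}\bigr)\Bigr),\qquad\xi_i=J(u(V_i))-J\Bigl(\bar u\bigl(\tfrac i{m+1}\bigr)\Bigr).$$

The numbers $e_i$ do not depend on $M$. This will allow us to eliminate them.

Choose a continuously differentiable function $H$ with $|H|\le2C_Mr_n$, $0\le H'\le1$, and $H'=1$ on $[-C_Mr_n,C_Mr_n]$. Put $\phi=H(R_n)$ and $\Gamma=H'(R_n)$. Then $\Gamma=1$ with probability at least $3/4$. By (1), $(\psi\circ Q)'=Jq$ almost everywhere on $I$. Hence $\phi$ is a Lipschitz function of $(V_1,\dots,V_m)$, and

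$$\partial_i\phi=\Gamma\,p(V_i)\Bigl(e_i-\frac{\xi_i}n\Bigr)\quad\text{a.e.}\tag{17}$$

Define

$$d_i^M=E[\Gamma p(V_i)],\qquad z_i^M=E[\Gamma p(V_i)\xi_i].$$

For every $t$ we have $M\le\sqrt n\,(u(t)-\bar u(t))\le M+1$, and $E|V_i-\frac i{m+1}|\le K/\sqrt n$. Add and subtract $J(\bar u(V_i))$ in $\xi_i$, and use $1/K\le J'\le K$. We obtain

$$\frac1K\le d_i^M\le K,\qquad z_i^M\ge\frac{M/K-K}{\sqrt n},\qquad|z_i^0|\le\frac K{\sqrt n}.\tag{18}$$

Every decomposition of $q$ in (4) induces a decomposition of $p$ without increasing either norm. So Lemma 2 gives

$$\sum_{m/5\le i\le4m/5}(\Delta d_i^M)^2\le K\,\omega(n^{-1/2})^2.\tag{19}$$

*Step 2. A bound on the coefficients.* Take $M=0$. Since $P(mD_i<\frac18)\le\frac18$, the event

$$\{\Gamma=1,\ mD_i\ge\tfrac18,\ mD_{i+1}\ge\tfrac18\}$$

has probability at least $\frac12$. Hence $E[m^2D_iD_{i+1}\Gamma p(V_i)]\ge1/K$. Also $|\xi_i|\le K$ and $E[m^2D_iD_{i+1}]\le1$. Thus (17) implies

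$$|e_i|\le K\bigl|E[m^2D_iD_{i+1}\,\partial_i\phi]\bigr|+\frac Kn.$$

By Lemma 1(I) and $r_n\ge n^{-3/2}$,

$$\|e\|\le K(nr_n+n^{-1/2})\le Knr_n.\tag{20}$$

Now let $M$ be arbitrary. By (17) we may apply Lemma 1(II) with $\ell_i=K(|e_i|+1/n)$, and (20) gives $\|\ell\|\le Knr_n$. Consequently, whenever $b_1=b_m=0$,

$$\Bigl|\sum_ib_i\Bigl(d_i^Me_i-\frac{z_i^M}n\Bigr)\Bigr|\le KC_M\,nr_n\|\Delta b\|.\tag{21}$$

*Step 3. Eliminating the coefficients.* Let $w_i=\max\{0,\frac14-|\frac im-\frac12|\}$. Then $\|\Delta w\|\le m^{-1/2}$ and $n/K\le\sum_iw_i\le n$.

Apply (21) first with the parameter $M$ and $b=w$. Then apply it with the parameter $0$ and $b_i=w_id_i^M/d_i^0$. In the second case (18) and (19) give $\|\Delta b\|\le K\omega(n^{-1/2})$. In both cases the terms containing $e_i$ add up to $\sum_iw_id_i^Me_i$. Subtraction therefore yields

$$\frac1n\sum_iw_i\Bigl(z_i^M-\frac{d_i^M}{d_i^0}z_i^0\Bigr)\le KC_M\sqrt n\,r_n+Knr_n\,\omega(n^{-1/2}).$$

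Multiply by $\sqrt n$ and use (18) to get

$$\frac MK-K\le KC_M\,nr_n+Kn^{3/2}\omega(n^{-1/2})\,r_n.$$

For fixed $M$ the first term on the right tends to zero. Since $M$ is arbitrary and the constants $K$ do not depend on it, (7) follows. $\square$

**Proof of Theorem 2(II).** Part (a) follows from (7), because $\omega$ is bounded.

In (b), the function $q=1/(f\circ Q)$ is Hölder of order $\beta$ on $I$. Take for $g$ in (4) its linear interpolant on an equidistant grid with mesh of order $t$. This gives $\omega(t)=\mathcal O(t^\beta)$, so $r_n=n^{-(3-\beta)/2}$ violates (7).

In (c), the function $q$ is absolutely continuous on $I$, and $\int_Iq'^2=\int_{Q(I)}f'^2/f^5<\infty$. The choice $g=q$ gives $\omega(t)=\mathcal O(t)$. If $R_n=o_P(1/n)$, then $R_n=\mathcal O_P(r_n)$ for some $r_n=o(1/n)$. But then (7) gives $nr_n\to\infty$, a contradiction. $\square$

**Proof of Theorem 3.** (I) We have

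$$|T(u)-T(u')|\le\sum_i2^{-\beta i}\min\{1,2^i|u-u'|\}\le K|u-u'|^\beta.$$

Hence $f=1/(q\circ F)$ is locally Hölder of order $\beta$. Put $\lambda_n=r_nn^{(3-\beta)/2}$. If $\lambda_n$ is bounded along a subsequence, then $r_n$ is not attainable, by Theorem 2(II)(b).

If $\lambda_n\to\infty$, let $M_n=\min\{\lambda_n^{1/2},\log n\}$ and choose $j$ so that $M_n/2<2^{-j}\sqrt n\le M_n$. The rate in (6) is then at most $M_n^{2-\beta}n^{-(3-\beta)/2}\le r_n$.

(II) Choose $j$ in the same way with $M_n=\log\log n$. The rate in (6) is then $\mathcal O\bigl(n^{-3/2}\log n\,(\log\log n)^4\bigr)$.

(III) Put $r_n=\lambda_nn^{-3/2}$. Let $\mathcal G_N$ be the set of those $T$ for which there are $n\ge N$ and coefficients such that, with $\mu_n=\mu$,

$$P(|R_n|\ge r_n)<1/N.$$

For fixed $n$, coefficients and $U_1,\dots,U_n$, the remainder depends continuously on $T$. By Fatou's lemma the displayed probability is upper semicontinuous in $T$, so $\mathcal G_N$ is open.

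To see that it is dense, choose strictly increasing integer sequences $n_l$ and $j_l\ge2$ with

$$\lambda_{n_l}\ge4^l,\qquad l\le2^{-j_l}\sqrt{n_l}<2l,\qquad l=1,2,\dots$$

For $\delta>0$, let $T_\delta$ be the function (5) with $\varepsilon_{j_l}=\delta2^{-l}$ and all other $\varepsilon_i=0$. If $S$ is a polynomial that is positive on $[0,1]$, then $q_0S$ satisfies the same conditions as $q_0$. Theorem 1, applied to $q=(q_0S)T_\delta$, gives

$$R_{n_l}=\mathcal O_P\bigl(l^22^ln_l^{-3/2}\bigr)=o_P(r_{n_l}).$$

Thus $ST_\delta$ belongs to every $\mathcal G_N$, and $ST_\delta\to S$ uniformly as $\delta\to0$. Each $\mathcal G_N$ is therefore dense.

The set $\bigcap_N\mathcal G_N$ is residual, and for each of its members $r_n$ is attainable along an infinite set of sample sizes. $\square$
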